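\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Optimal convergence speed of Arimoto-Blahut-type minimization for every $\beta$-divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bregman-divergence-based Arimoto-Blahut algorithm has error $O(1/t)$ after $t$ iterations, whichever divergence is chosen. We determine the best possible speed for every $\beta$-divergence on the positive orthant. Our setting consists of deterministic first-order algorithms, bounds that are uniform in the dimension, and convex objective functions that satisfy the Arimoto-Blahut condition and have a minimizer with positive entries. Without constraints, the optimal error is of order $t^{-\alpha}$, where $\alpha=2-1/(2-\beta)$ for $\beta\le1$ and $\alpha=\min\{\beta,2\}$ for $\beta\ge1$. Hence the Kullback-Leibler divergence is the only member of this family that cannot be accelerated. For the Itakura-Saito divergence (Burg entropy), the optimal order is $t^{-3/2}$, and we attain it with closed-form iterations. When arbitrary linear constraints are allowed, the exponent is unchanged for $\beta\ge1$ and falls to $1$ for $\beta<1$. We also show that Arimoto's bound $(\log d)/t$ is optimal in this class up to a constant factor, for both distributions and quantum states, when $d$ is large and $\log d\le t\le d^{1/4}$.
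\end{abstract}

\begin{IEEEkeywords}
Bregman divergence, Arimoto-Blahut algorithm, acceleration, relative smoothness, mixture family, minimization-free iteration
\end{IEEEkeywords}

\section{Introduction}\label{S1}
The algorithm of Arimoto and Blahut \cite{Arimoto,Blahut} computes the capacity of a channel with $d$ inputs, and its error after $t$ iterations is at most $(\log d)/t$. It has been extended to general objective functions of quantum states \cite{RISB} and to distributions under linear constraints \cite{Hmix}. Hayashi \cite{H24} formulated it for an arbitrary Bregman divergence $D$. He proved the error bound $\gamma D(p\|x^{[0]})/t$, where $p$ is the minimizer, $x^{[0]}$ is the initial point, and $\gamma$ compares the objective function with $D$. For convex objective functions, the iteration is mirror descent \cite{HSF,H24}, and the condition involving $\gamma$ is known as relative smoothness \cite{BBT,LFN}.

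The central idea of \cite{H24} is that the divergence is something we may choose. There, this freedom is used to remove the convex minimization from each iteration. It has no effect on the order $1/t$. This leads to a basic question: how does the best possible convergence speed depend on the divergence and on the presence of linear constraints?

The existing answers are partial. For the squared Euclidean distance, the optimal order is $t^{-2}$ \cite{NY,Nesterov}. Hanzely, Richt\'arik, and Xiao \cite{HRX} obtained acceleration for divergences whose triangle scaling exponent exceeds one. This excludes the Kullback-Leibler (KL) divergence and the Itakura-Saito divergence, although they observed the order $t^{-2}$ numerically. Dragomir, Taylor, d'Aspremont, and Bolte \cite{DTAB} showed that no algorithm beats $1/t$ for all divergences at once. Their divergence is constructed together with the hard objective function, so the result does not decide the speed for a given divergence. Recently, Aguirre and Ostrovskii \cite{AO} proved a lower bound of order $\gamma/t$ for the KL divergence on a large simplex, which matches Arimoto's bound up to the factor $\log d$. To our knowledge, it has remained open whether the Itakura-Saito divergence admits any dimension-free acceleration.

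This paper answers the question for the whole family of $\beta$-divergences \cite{Basu,FI}, for convex objective functions and deterministic algorithms. The family contains the Itakura-Saito divergence ($\beta=0$), the KL divergence ($\beta=1$), and the squared Euclidean distance ($\beta=2$).

First, we show that without constraints every $\beta\ne1$ admits acceleration. The main case is $\beta<1$, where we construct a minimization-free algorithm with error of order $t^{-2+1/(2-\beta)}$. For $\beta>2$, we obtain the order $t^{-2}$ even under linear constraints.

Second, we prove matching lower bounds for every $\beta$, with no logarithmic gap. In particular, the answer for the Itakura-Saito divergence is neither $t^{-1}$ nor $t^{-2}$ but $t^{-3/2}$. For the KL divergence on the simplex, our lower bound contains the factor $\log d$ in the range $\log d\le t\le d^{1/4}$.

Third, we show that linear constraints change the exponent for $\beta<1$. Over general mixture families, the bound of \cite{H24} has the optimal order if and only if $\beta\le1$.

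The rest of the paper is arranged as follows. Section \ref{S2} introduces the divergences and the minimization problem. Section \ref{S3} states the optimal speeds, and Section \ref{S4} presents our algorithms. Section \ref{S5} compares them with existing methods. Sections \ref{S6} and \ref{S7} analyze the algorithms. Sections \ref{S8} and \ref{S9} prove the lower bounds. Section \ref{S10} discusses the remaining problems.

\section{Bregman divergence system}\label{S2}
\subsection{$\beta$-divergence}
Fix $\beta\in\mathbb R$, and let $\varphi$ be a function on $(0,\infty)$ with $\varphi''(s)=s^{\beta-2}$. For positive numbers $u,v$, we define
\begin{align}
D(u\|v):=\varphi(u)-\varphi(v)-\varphi'(v)(u-v)=\int_v^u(u-s)s^{\beta-2}\,ds .
\end{align}
For $x,y\in(0,\infty)^d$, we put $D(x\|y):=\sum_iD(x_i\|y_i)$. This is the Bregman divergence of $h(x):=\sum_i\varphi(x_i)$, and it is called the $\beta$-divergence. In the terminology of \cite{H24}, $x$ is the mixture parameter and $\nabla h(x)$ is the natural parameter. We will use
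\begin{align}
D(cu\|cv)=c^\beta D(u\|v),\qquad
\frac{\partial}{\partial v}D(u\|v)=(v-u)\varphi''(v).\label{basic}
\end{align}
A \emph{mixture family} $\cM$ is a nonempty intersection of $(0,\infty)^d$ with an affine subspace. We write $(s)_+:=\max\{s,0\}$. From now on, $c$ and $C$ denote positive constants that depend only on $\beta$ and may change from line to line.

\subsection{Minimization problem}
We consider differentiable functions $G$ on $\cM$ such that
\begin{align}
0\le G(x)-G(y)-\langle\nabla G(y),x-y\rangle\le\gamma D(x\|y)
\qquad(x,y\in\cM).\label{AB}
\end{align}
Equivalently, $G$ and $\gamma h-G$ are convex on $\cM$. The gradient is taken along $\cM$, and $G$ need not be defined elsewhere. The middle term of \eqref{AB} is the quantity $D_\Omega$ of \cite{H24}, so \eqref{AB} consists of the two conditions of that paper, imposed on all pairs of points. We call $G$ \emph{admissible} when it satisfies \eqref{AB} and has a minimizer $p\in\cM$.

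An \emph{algorithm with $t$ evaluations} knows $\beta$, $\gamma$, $\cM$, and an initial point $x^{[0]}\in\cM$. It evaluates $(G,\nabla G)$ at $t$ points of $\cM$ and outputs $\hat x\in\cM$. Each of these points is an arbitrary deterministic function of the previous answers.

\begin{definition}
For given $\cM$ and $x^{[0]}$, consider
\begin{align}
\inf_{\rm algorithm}\ \sup_{G,\,p}\ \frac{G(\hat x)-G(p)}{\gamma D(p\|x^{[0]})},\label{ratio}
\end{align}
where the algorithm makes $t$ evaluations, $G$ is admissible, and $p\neq x^{[0]}$ is a minimizer of $G$. We denote by $\mathcal E^{\rm lin}_\beta(t)$ the supremum of \eqref{ratio} over $d$, $\cM$, and $x^{[0]}$. We denote by $\mathcal E^{\rm free}_\beta(t)$ the same supremum restricted to $\cM=(0,\infty)^d$.
\end{definition}

Both quantities are nonincreasing in $t$. They do not depend on $\gamma$, because we can divide $G$ by $\gamma$.

The Arimoto-Blahut iteration is
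\begin{align}
x^{[t+1]}=\argmin_{x\in\cM}\ \langle\nabla G(x^{[t]}),x\rangle+\gamma D(x\|x^{[t]}).\label{MD}
\end{align}
Whenever it is well defined, it satisfies $G(x^{[t]})-G(p)\le\gamma D(p\|x^{[0]})/t$ \cite[Theorem 2]{H24}, \cite{BBT,LFN}. For $\beta\le1$, it is always well defined after replacing $\gamma$ by $2\gamma$. Indeed, the function to be minimized is then coercive by \eqref{AB}, and $\varphi'(0+)=-\infty$ keeps its minimizer off the boundary. Thus
\begin{align}
\mathcal E^{\rm free}_\beta(t)\le\mathcal E^{\rm lin}_\beta(t)\le2/t\qquad(\beta\le1).\label{old}
\end{align}

\section{Optimal convergence speed}\label{S3}
Our main result is the following.

\begin{theorem}\label{main}
For every $\beta\in\mathbb R$ and every $t\ge1$,
\begin{align}
c\,t^{-\alpha(\beta)}\le\mathcal E^{\rm free}_\beta(t)\le C\,t^{-\alpha(\beta)},\qquad
c\,t^{-\bar\alpha(\beta)}\le\mathcal E^{\rm lin}_\beta(t)\le C\,t^{-\bar\alpha(\beta)},
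\end{align}
with the exponents in Table \ref{T1}. In particular, $\alpha(\beta)=1$ if and only if $\beta=1$.
\end{theorem}

\begin{table}[h]
\caption{Optimal exponents}\label{T1}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Range & $\alpha(\beta)$: no constraint & $\bar\alpha(\beta)$: linear constraints\\ \hline
$\beta<1$ & $2-\frac1{2-\beta}$ & $1$\\ \hline
$\beta=1$ & $1$ & $1$\\ \hline
$1<\beta<2$ & $\beta$ & $\beta$\\ \hline
$\beta\ge2$ & $2$ & $2$\\ \hline
\end{tabular}
\end{table}

For $\beta=1$ on the probability simplex, the iteration \eqref{MD} started at the uniform distribution has error at most $\gamma(\log d)/t$. The same bound holds for quantum states \cite{RISB}. The next theorem shows that the factor $\log d$ is necessary.

\begin{theorem}\label{simplex}
There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$ and $\log d\le t\le d^{1/4}$. Let $\beta=1$, and let $\cM$ be the set of positive probability vectors in $\mathbb R^d$. For every deterministic algorithm with $t$ evaluations, there is an admissible $G$ with
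\begin{align}
G(\hat x)-\min_{\cM}G\ge c\,\gamma\,\frac{\log d}{t}.
\end{align}
The same holds for positive definite $d\times d$ density matrices when $D$ in \eqref{AB} is the quantum relative entropy.
\end{theorem}

\section{Accelerated algorithms}\label{S4}
In this section and in Sections \ref{S6} and \ref{S7}, we normalize $\gamma=1$ and write $\alpha=\alpha(\beta)$.

\subsection{Minimization-free algorithm for $\beta<1$}
Put $q:=1-\beta>0$, so that $\alpha=1+q/(1+q)$. We choose $\varphi'(s)=-s^{-q}/q$ and define
\begin{align}
\chi(s):=\begin{cases}(1-qs)^{-1/q}-1&(s\le0),\\ s+\frac{1+q}2s^2&(s\ge0).\end{cases}
\end{align}
This function is convex, $\chi(0)=0$, and $\chi(s)\ge\max\{s,-1\}$. For a parameter $\epsilon\in(0,1/2]$, we set
\begin{align}
t_0:=\Big\lceil\frac{2\cdot3^{1+q}}\epsilon\Big\rceil,\qquad
A_t:=\frac{(t+t_0)^\alpha}{2t_0^2},\qquad
M_t:=\Big(\frac{\epsilon(t+t_0)}2\Big)^{1/(1+q)}.
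\end{align}
In Algorithm \ref{AL1}, all operations except the evaluation of $\nabla G$ are coordinatewise, including the choice of the case. We use the convention $0^{-1/q}=\infty$.

\begin{algorithm}[h]
\caption{Minimization-free accelerated algorithm for $\beta<1$}\label{AL1}
\begin{algorithmic}
\STATE Set $y=\zeta=y^{[0]}:=\big((x^{[0]})^{-q}+\frac q2\nabla G(x^{[0]})\big)^{-1/q}$.
\FOR{$t=1,2,\ldots$}
\STATE Put $M:=M_t$, $a:=A_t-A_{t-1}$, $\tau:=a/A_t$, and $Z(s):=s+M(s-y)_+$.
\STATE {\bf Cap:} Calculate $\bar g:=\nabla G(Z(\zeta))$ and $z:=\min\{Z(\zeta),(q\bar g_+)^{-1/q}\}$.
\STATE \qquad Replace $\zeta$ by $Z^{-1}(z)=\min\{z,(z+My)/(1+M)\}$.
\STATE {\bf Evaluation:} Calculate $x:=(1-\tau)y+\tau z$ and $g:=\nabla G(x)$.
\STATE {\bf Update:} Put $\zeta':=(\zeta^{-q}+qa\hat g)^{-1/q}$ and $y':=(1-\tau)y+\tau v$, where
\STATE \qquad (A) if $\zeta>2y$: \ $\hat g:=z^{-q}\chi(gz^q)$ and $v:=z$;
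\STATE \qquad (B) if $\zeta\le2y$ and $g\ge-(My)^{-q}$: \ $\hat g:=g$ and $v:=Z(\zeta')$;
\STATE \qquad (C) if $\zeta\le2y$ and $g<-(My)^{-q}$: \ $\hat g:=-(My)^{-q}$ and $v:=4My$.
\STATE Set $y^{[t]}:=y'$, and replace $(y,\zeta)$ by $(y',\zeta')$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{up1}
For every $\beta<1$, there is $\epsilon>0$, depending only on $\beta$, such that Algorithm \ref{AL1} is well defined for every admissible $G$ on $(0,\infty)^d$. After $2t+1$ evaluations, it satisfies
\begin{align}
G(y^{[t]})-G(p)\le\frac{D(p\|x^{[0]})}{A_t}\le C\,\frac{D(p\|x^{[0]})}{t^{\alpha}}.
\end{align}
\end{theorem}

\begin{remark}
Suppose that $G$ satisfies \eqref{AB} on $(0,\infty)^d$ and is only bounded below. For a fixed $t$, the function $G_t:=G+t^{-\alpha}D(\cdot\|x^{[0]})$ is admissible with $\gamma=2$. Its minimizer $p$ satisfies $t^{-\alpha}D(p\|x^{[0]})\le G_t(p)-\inf G$. Hence Theorem \ref{up1}, applied to $G_t/2$, gives
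\begin{align*}
G(y^{[t]})-\inf G\le C\inf_u\big[G(u)-\inf G+t^{-\alpha}D(u\|x^{[0]})\big].
\end{align*}
\end{remark}

\subsection{Algorithm for $\beta>1$}
We choose $\varphi(s)=s^\beta/(\beta(\beta-1))$ on $[0,\infty)$. For $y>0$, we put $\psi_y:=\varphi$ when $\beta\le2$. When $\beta>2$, we put
\begin{align}
\psi_y(s):=\begin{cases}\varphi(s)&(s\ge y),\\[1mm]
\varphi(y)+\dfrac{y^{\beta-2}(s^2-y^2)}{2(\beta-1)}&(0\le s\le y).\end{cases}
\end{align}
For vectors, $\psi_y(u):=\sum_i\psi_{y_i}(u_i)$. We write $\overline\cM$ for the closure of $\cM$.

\begin{algorithm}[h]
\caption{Accelerated algorithm for $\beta>1$}\label{AL2}
\begin{algorithmic}
\STATE Set $A_t:=(t+1)^\alpha/(4\beta)$, $y^{[0]}:=x^{[0]}$, and $\ell_0(u):=-h(x^{[0]})-\langle\nabla h(x^{[0]}),u-x^{[0]}\rangle$.
\FOR{$t=1,2,\ldots$}
\STATE Put $y:=y^{[t-1]}$, $a:=A_t-A_{t-1}$, and $\tau:=a/A_t$.
\STATE Calculate $z:=\arg\min_{\overline\cM}(\ell_{t-1}+\psi_y)$ and $x:=(1-\tau)y+\tau z$.
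\STATE Set $\ell_t(u):=\ell_{t-1}(u)+a\big(G(x)+\langle\nabla G(x),u-x\rangle\big)$.
\STATE Calculate $z':=\arg\min_{\overline\cM}(\ell_t+\psi_y)$ and $y^{[t]}:=(1-\tau)y+\tau z'$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\tau<1$, the points $x$ and $y^{[t]}$ stay in $\cM$. Without constraints, each minimization in Algorithm \ref{AL2} only inverts the piecewise power function $\psi_{y_i}'$, so it has a closed form.

\begin{theorem}\label{up2}
For $\beta>1$, every mixture family $\cM$, and every admissible $G$, Algorithm \ref{AL2} satisfies
$G(y^{[t]})-G(p)\le C\,D(p\|x^{[0]})\,t^{-\min\{\beta,2\}}$.
\end{theorem}

\section{Comparison with existing methods}\label{S5}
The usual accelerated Bregman methods \cite{AT,HRX} keep an averaged point $y$ and a mirror point $z$, and evaluate the gradient at $(1-\tau)y+\tau z$. The analysis of \cite{HRX} gives the order $t^{-\rho}$ under the triangle scaling inequality
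\begin{align}
D\big((1-\tau)y+\tau z'\,\big\|\,(1-\tau)y+\tau z\big)\le\tau^\rho D(z'\|z).\label{TS}
\end{align}
For $1<\beta\le2$, it holds with $\rho=\beta$, so this part of Theorem \ref{up2} follows from their argument. For $\beta>2$, it fails when $y$ is much larger than $z$, and the function $\psi_y$ repairs this. For $\beta<1$, letting $y\to0$ forces $\rho\le\beta$, so \eqref{TS} cannot give acceleration.

Algorithm \ref{AL1} uses three devices instead. First, the momentum is asymmetric: the map $Z$ pulls a coordinate upward about $M$ times faster than downward. Second, we use \eqref{AB} at the unknown minimizer, as in the Bregman cocoercivity inequality of \cite{DEH}. The resulting condition on $p$ has positive curvature for $\beta<1$, whereas it is linear for $\beta=1$. Third, one evaluation at the extrapolated point $Z(\zeta)$ bounds the gradient at every other point from above, which makes the extrapolation safe.

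Our lower bounds follow the resisting oracle method, with a smoothed maximum of shifted pieces \cite{NY,GN}. See \cite{DTAB,AO} for earlier lower bounds under \eqref{AB}. The exponents come from a smoothing whose width depends on the position, and the factor $\log d$ comes from a nested family of hidden sets.

\section{Analysis of Algorithm \ref{AL1} and proof of Theorem \ref{up1}}\label{S6}
Put $E(x):=G(x)-G(p)$. Since there is no constraint, $\nabla G(p)=0$.

\subsection{Preparation}
\begin{lemma}\label{range}
For all $x,x'$ and $i$, we have $\partial_iG(x)-\partial_iG(x')\le(x_i')^{-q}/q$. In particular,
\begin{align}
-x_i^{-q}\le q\,\partial_iG(x)\le p_i^{-q}.\label{range2}
\end{align}
\end{lemma}
\begin{IEEEproof}
By \eqref{AB}, every $u$ satisfies
\begin{align}
G(x)+\langle\nabla G(x),u-x\rangle\le G(u)\le G(x')+\langle\nabla G(x'),u-x'\rangle+D(u\|x').\label{sand}
\end{align}
Divide by $u_i$ and let $u_i\to\infty$, using $D(u_i\|x'_i)/u_i\to(x_i')^{-q}/q$. Taking one of the two points to be $p$ gives \eqref{range2}.
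\end{IEEEproof}

For real $g$ and $w>0$, we define
\begin{align}
L(g,w):=\int_0^w s^{-q}\chi(gs^q)\,ds .
\end{align}
The integrand is a difference quotient of the convex function $\sigma\mapsto\chi(g\sigma)$ between $0$ and $s^q$. Hence $L(g,\cdot)$ is convex. Moreover,
\begin{align}
\partial_wL(g,w)\ge\max\{g,-w^{-q}\},\qquad L(g,w)\ge gw.\label{slope}
\end{align}

\begin{lemma}\label{loss}
(i) For every $x$, with $g=\nabla G(x)$, we have $E(x)\le\sum_i\big(g_ix_i-L(g_i,p_i)\big)$.

(ii) Let $g\in\mathbb R$ and $z>0$ satisfy $s:=gz^q\le2/q$, and put $\hat g=z^{-q}\chi(s)$. Then $|\chi(s)|\le C$, and
\begin{align*}
L(g,w)\ge gz+\hat g(w-z)+c\,\chi(s)^2z^\beta\qquad(w>0).
\end{align*}

(iii) If $g<\hat g=-b^{-q}$ and $v\ge b>0$, then $L(g,w)\ge gv+\hat g(w-v)$ for all $w>0$.
\end{lemma}
\begin{IEEEproof}
We first show that, for scalars $g$ and $w$, there is $u>0$ with
\begin{align}
gu-D(u\|w)\ge L(g,w).\label{var}
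\end{align}
For $g\ge0$, integration gives
\begin{align}
L(g,w)=gw+\tfrac12g^2w^{1+q}.\label{Lp}
\end{align}
The choice $u=w+gw^{1+q}$ proves \eqref{var}, because $\varphi''$ is decreasing.

For $g\le0$, take $u=w(1+\chi(gw^q))$. Then $\varphi'(u)=\varphi'(w)+g$, so $u$ maximizes the left side of \eqref{var}, and the maximum is $gw+D(w\|u)$. By \eqref{basic}, the derivative of the maximum in $w$ is $(u-w)\varphi''(w)=w^{-q}\chi(gw^q)$. The maximum is $gw+O(w^{1+q})$ as $w\to0$. Hence equality holds in \eqref{var}, and
\begin{align}
L(g,w)=gw+D(w\|u)\ge gw+\tfrac12\chi(gw^q)^2w^\beta,\label{Lm}
\end{align}
where the last step uses $u\le w$.

For (i), take $x'=p$ in \eqref{sand} and choose each $u_i$ by \eqref{var}.

For (ii), we have $|\chi(s)|\le1$ for $s\le0$ and $\chi(s)\le Cs$ for $0\le s\le2/q$. Thus \eqref{Lp} and \eqref{Lm} give $L(g,z)\ge gz+c\chi(s)^2z^\beta$. Now use the tangent of $L(g,\cdot)$ at $z$, whose slope is $\hat g$.

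For (iii) with $w\le v$, we have $L(g,w)\ge gw\ge gv+\hat g(w-v)$. For $w\ge v$, use $L(g,v)\ge gv$ and the fact that the slope of $L(g,\cdot)$ on $[v,\infty)$ is at least $\hat g$ by \eqref{slope}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{up1}}
The constants $c,C$ in Steps 1--5 are independent of $\epsilon$.

\noindent{\bf Step 1 (parameters and initial point):}
With $n=t+t_0$, we have $\tau=1-(1-1/n)^\alpha\in[1/n,2/n]$. Also,
$a\le n^{\alpha-1}/t_0^2\le2M^q/(\epsilon t_0^2)$. Therefore
\begin{align}
M\ge3,\qquad a\le\epsilon M^q,\qquad\tau M^{1+q}\le\epsilon,\qquad(1-\tau)M_{t+1}\le M_t.\label{par}
\end{align}
In particular, $\tau\le1/2$ and $a\tau M\le\epsilon^2$.

The point $y^{[0]}$ is well defined by \eqref{range2}. With $g=\nabla G(x^{[0]})$, it satisfies $\nabla h(y^{[0]})=\nabla h(x^{[0]})-g/2$. Hence
\begin{align*}
\tfrac12\langle g,y^{[0]}-p\rangle=D(p\|x^{[0]})-D(p\|y^{[0]})-D(y^{[0]}\|x^{[0]}).
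\end{align*}
Condition \eqref{AB} gives $E(y^{[0]})\le\langle g,y^{[0]}-p\rangle+D(y^{[0]}\|x^{[0]})$. Since $A_0\le1/2$,
\begin{align}
A_0E(y^{[0]})+D(p\|y^{[0]})\le D(p\|x^{[0]}).\label{init}
\end{align}

Define $W(y,\zeta):=D(y\|\max\{y,\zeta\})\ge0$, with the coordinatewise maximum. For the pair $(y,\zeta)$ held after iteration $t$, put
\begin{align}
V_t:=A_tE(y)+D(p\|\zeta)+M_{t+1}W(y,\zeta).
\end{align}
By \eqref{init}, $V_0\le D(p\|x^{[0]})$. It suffices to prove $V_t\le V_{t-1}$.

\noindent{\bf Step 2 (the cap):}
We fix a coordinate and omit its index. Put $\Phi(s):=D(p\|s)+MW(y,s)$. By \eqref{basic},
\begin{align}
\Phi'(s)=(Z(s)-p)\varphi''(s).\label{Phi}
\end{align}
The map $Z$ is increasing and $2M$-Lipschitz. If the cap changes $\zeta$, then $z=(q\bar g)^{-1/q}\ge p$ by \eqref{range2}. Thus $\Phi'\ge0$ between the new and the old value of $\zeta$, and the cap does not increase $\Phi(\zeta)$.

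Let $z_0\ge z$ be the value of $Z(\zeta)$ before the cap. Lemma \ref{range} gives
\begin{align}
qgz^q\le q\bar gz^q+(z/z_0)^q\le2.\label{safe}
\end{align}
From now on, $\zeta$ is the value after the cap, so that $z=Z(\zeta)$.

\noindent{\bf Step 3 (reduction to a scalar inequality):}
Since $y'-x=\tau(v-z)$, condition \eqref{AB} gives
\begin{align*}
A_tE(y')\le A_tE(x)+a\langle g,v-z\rangle+A_tD(y'\|x).
\end{align*}
We split $A_tE(x)=A_{t-1}E(x)+aE(x)$. For the first term we use $E(x)\le E(y)+\langle g,x-y\rangle$, and for the second we use Lemma \ref{loss}(i). As $A_tx-A_{t-1}y=az$, we obtain
\begin{align}
A_tE(y')-A_{t-1}E(y)\le\sum_i\Big[a\big(g_iv_i-L(g_i,p_i)\big)+A_tD(y_i'\|x_i)\Big].\label{master}
\end{align}

We return to one coordinate. By \eqref{slope}, \eqref{safe}, and Lemma \ref{loss}(ii), (iii),
\begin{align}
L(g,p)\ge gv+\hat g(p-v)+e,\label{aff}
\end{align}
where $e=c\chi(gz^q)^2z^\beta$ in Case (A) and $e=0$ in Cases (B) and (C). The update means $\varphi'(\zeta')=\varphi'(\zeta)-a\hat g$. Hence \eqref{Phi} gives
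\begin{align}
\Phi(\zeta')-\Phi(\zeta)=a\hat g(p-v)+I,\qquad
I:=\int_\zeta^{\zeta'}(Z(s)-v)\varphi''(s)\,ds.\label{dPhi}
\end{align}
In Step 4 we show that, for small $\epsilon$, the point $\zeta'$ is well defined and
\begin{align}
I+A_tD(y'\|x)\le ae,\qquad v\ge\zeta'.\label{goal}
\end{align}

\noindent{\bf Step 4 (proof of \eqref{goal}):}
In Case (A), we have $z\ge M\zeta/2$, so $a|\hat g|\zeta^q\le CaM^{-q}\le C\epsilon$. Hence $\zeta'$ is well defined, $\zeta'\le3\zeta/2\le z=v$, and $|\zeta'-\zeta|\le Ca|\hat g|\zeta^{1+q}$. Here $y'=x$, and
\begin{align*}
I\le2M|\zeta'-\zeta|\,a|\hat g|
\le CMa^2\chi(gz^q)^2z^{-2q}\zeta^{1+q}
\le Ca^2M^{-q}\chi(gz^q)^2z^\beta\le C\epsilon\,ae .
\end{align*}
This proves \eqref{goal} in Case (A).

In Cases (B) and (C), we have $a\hat g\ge-\epsilon y^{-q}$. Thus
$\zeta^{-q}+qa\hat g\ge(2^{-q}-q\epsilon)y^{-q}\ge(3y)^{-q}$.
So $\zeta'$ is well defined, $\zeta$ and $\zeta'$ are at most $3y$, and $z$ and $Z(\zeta')$ are at most $3My$. In both cases $v\ge Z(\zeta')\ge\zeta'$. Since $x,y'\ge y/2$,
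\begin{align}
A_tD(y'\|x)\le Ca\tau(v-z)^2y^{-1-q}.\label{cost}
\end{align}
In Case (B), $v=Z(\zeta')$. Monotonicity of $Z$ and its Lipschitz bound give
\begin{align*}
I\le-(3y)^{-1-q}\,\frac{(v-z)^2}{4M}.
\end{align*}
This absorbs \eqref{cost}, because $a\tau M\le\epsilon^2$.

In Case (C), $\zeta'>\zeta$ and $Z(s)-v\le-My$ on $[\zeta,\zeta']$. Thus $I\le-My\,a|\hat g|=-a(My)^\beta$. On the other hand, \eqref{cost} is at most
\begin{align*}
Ca\tau M^2y^\beta=C\tau M^{1+q}\,a(My)^\beta\le C\epsilon\,a(My)^\beta.
\end{align*}
Hence \eqref{goal} holds in all cases once $\epsilon$ is small enough in terms of $\beta$.

\noindent{\bf Step 5 (conclusion):}
Combining \eqref{master}--\eqref{goal} and summing over the coordinates, we get
\begin{align*}
A_tE(y')+D(p\|\zeta')+M_tW(y,\zeta')\le V_{t-1}.
\end{align*}
The function $W(\cdot,\zeta')$ is convex, and it vanishes at $v$ because $v\ge\zeta'$. Hence $W(y',\zeta')\le(1-\tau)W(y,\zeta')$. The last inequality in \eqref{par} now gives $V_t\le V_{t-1}$. \hfill$\blacksquare$

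\section{Proof of Theorem \ref{up2}}\label{S7}
For $\beta>2$, we have $\psi_y'(s)=s\max\{s,y\}^{\beta-2}/(\beta-1)$. This is nondecreasing in $y$, and $\psi_y(s)=\varphi(s)$ for large $s$. Hence $\psi_y(s)$ is nonincreasing in $y$, and $\psi_y\le\varphi$. Also, $\psi_y''(s)\ge\max\{s,y\}^{\beta-2}/(\beta-1)$ for $s\ne y$. For $\beta\le2$, we have $\varphi''((1-\tau)y+\tau s)\le\tau^{\beta-2}\varphi''(s)$. In both cases,
\begin{align*}
\tau^2\varphi''((1-\tau)y+\tau s)\le\beta\tau^\alpha\psi_y''(s).
\end{align*}
Let $D_y$ be the Bregman divergence of $\psi_y$, and write $y'=y^{[t]}$. Since $\tau\le2/(t+1)$, we have $\beta\tau^\alpha A_t\le1$. Integration gives
\begin{align}
A_tD(y'\|x)\le D_y(z'\|z).\label{scal}
\end{align}

We prove by induction that
\begin{align}
A_tG(y^{[t]})\le A_0G(x^{[0]})+\min_{\overline\cM}\big(\ell_t+\psi_{y^{[t]}}\big).\label{est}
\end{align}
For $t=0$, the minimum is $0$ and is attained at $x^{[0]}$. For $t\ge1$, write $g=\nabla G(x)$. The optimality of $z$, the induction hypothesis, \eqref{AB}, and \eqref{scal} give
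\begin{align*}
A_0G(x^{[0]})+\ell_t(z')+\psi_y(z')
&\ge A_{t-1}G(y)+a\big(G(x)+\langle g,z'-x\rangle\big)+D_y(z'\|z)\\
&\ge A_t\big(G(x)+\langle g,y'-x\rangle+D(y'\|x)\big)\ge A_tG(y').
\end{align*}

It remains to replace $\psi_y$ by $\psi_{y'}$, which matters only for $\beta>2$. If $y_i'\le y_i$, then $\psi_{y_i'}\ge\psi_{y_i}$. If $y_i'>y_i$, then $z_i'>y_i'$, so the two functions have the same tangent at $z_i'$. Thus $\psi_{y'}$ lies above the tangent plane of $\psi_y$ at $z'$. The first-order optimality condition for $z'$ then gives $\min_{\overline\cM}(\ell_t+\psi_{y'})\ge\ell_t(z')+\psi_y(z')$. This proves \eqref{est}.

Evaluating the right side of \eqref{est} at $p$, we obtain
\begin{align*}
A_t\big(G(y^{[t]})-G(p)\big)\le A_0\big(G(x^{[0]})-G(p)\big)+D(p\|x^{[0]}).
\end{align*}
Finally, $G(x^{[0]})-G(p)\le D(x^{[0]}\|p)\le CD(p\|x^{[0]})$. The last step follows from \eqref{basic}, since for $\beta>1$ the ratio $D(1\|s)/D(s\|1)$ has finite limits as $s\to0$, $1$, and $\infty$. \hfill$\blacksquare$

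\section{Proof of Theorem \ref{simplex}}\label{S8}
In all lower bounds, we regard the output as one more query. The hard function is built from $\Gamma+\lambda D(\cdot\|x^{[0]})$, where $\lambda$ is fixed in advance. The second term is known to the algorithm, so we only describe how the queries to $\Gamma$ are answered.

\begin{lemma}\label{nest}
Let $m,n\ge1$ and $d\ge64m^3n16^n$ be integers. For every algorithm with fewer than $mn$ evaluations on the open simplex in $\mathbb R^d$, there are a function $\Gamma$ and a probability vector $u$ with the following properties. The function $\Gamma$ satisfies \eqref{AB} with $\beta=\gamma=1$, it is Lipschitz, and $|\Gamma|\le2$. Moreover, $u_i\ge1/(4d)$ for all $i$, and
\begin{align}
\Gamma(\hat x)\ge\Gamma(u)+\frac1{8m}.
\end{align}
\end{lemma}
\begin{IEEEproof}
By repeating the output, we may assume that there are exactly $mn$ queries. We divide them into $m$ consecutive blocks of length $n$. Put $\delta:=1/(4m^2)$ and $x(S):=\sum_{i\in S}x_i$.

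\noindent{\bf Step 1 (construction):}
Before block $k$, let $S_{k,0}$ consist of the $16^n$ indices outside $S_{1,0},\ldots,S_{k-1,0}$ on which the sum of all earlier queries is smallest. At least $d/2$ indices are available. Hence every earlier query $x$ satisfies
\begin{align}
x(S_{k,0})\le2mn16^n/d\le\delta/8.\label{light}
\end{align}
At the $j$-th query $x$ of block $k$, let $S_{k,j}$ be the sixteenth of $S_{k,j-1}$ on which $x$ is smallest. Put $R_{k,j}:=S_{k,j-1}\setminus S_{k,j}$, so that $x(S_{k,j})\le x(R_{k,j})/15$. Define
\begin{align}
v_{k,j}:=(1-k\delta)\mathbf 1+\mathbf 1_{R_{k,j}}-\tfrac12\mathbf 1_{S_{k,j}}\in[1/4,2]^d .
\end{align}
Let $U$ be the convex hull of all these vectors, and set
\begin{align}
\Gamma(x):=\max_{v\in U}\sum_ix_i\log v_i .
\end{align}
Up to sign, this is the entropy of a convex corner \cite{CKLMS}. It is convex and Lipschitz, and $|\Gamma|\le2$. The maximizer $v$ is unique, so $\Gamma$ is differentiable with gradient $\log v$. The function $\sum_ix_i\log x_i-\Gamma(x)=\min_{v\in U}\sum_ix_i\log(x_i/v_i)$ is convex by joint convexity. Thus \eqref{AB} holds.

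\noindent{\bf Step 2 (consistency of the answers):}
At the query $x$ with label $(k,j)$, let $v$ be the maximizer over the convex hull of the vectors defined so far. We answer with this $v$. Put $y_i:=x_i/v_i$. Optimality gives $\langle y,v'\rangle\le1$ for each vector $v'$ defined so far. To see that $v$ is also the maximizer over $U$, it suffices to prove $\langle y,v'\rangle\le\langle y,v_{k,j}\rangle$ for each later vector $v'$.

The entries of $v$ differ by a factor of at most $8$, so $y(S_{k,j})\le\frac8{15}y(R_{k,j})$. If $v'$ is in block $k$, then
\begin{align*}
\langle y,v'-v_{k,j}\rangle\le-y(R_{k,j})+\tfrac32y(S_{k,j})\le0 .
\end{align*}
If $v'$ is in a block $k'>k$, then \eqref{light} gives $y(S_{k',0})\le\delta\sum_iy_i$. Hence
$\langle y,v'\rangle\le(1-k\delta)\sum_iy_i\le\langle y,v_{k,j}\rangle$.

\noindent{\bf Step 3 (the gap):}
The ratio of $v_{k,j}$ to $1-k\delta$ is at least $2$ on $R_{k,j}$, at least $1/3$ on $S_{k,j}$, and $1$ elsewhere. Therefore each query satisfies
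\begin{align*}
\Gamma(x)\ge\langle x,\log v_{k,j}\rangle\ge\log(1-k\delta)\ge\log\Big(1-\frac1{4m}\Big).
\end{align*}
The sets $S_{k,n}$ are singletons. Let $u'$ be the uniform distribution on these $m$ points, and put $u:=\frac34u'+\frac1{4d}\mathbf 1$. For all $k,j$, we have $\langle u',v_{k,j}\rangle\le1-1/(2m)$ and $\langle\mathbf 1/d,v_{k,j}\rangle\le1-\delta+16^n/d\le1$. Jensen's inequality gives $\Gamma(u)\le\log(1-\frac3{8m})$. The difference between the two logarithms is at least $1/(8m)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{simplex}]
Take $n=\lfloor\frac18\log_{16}d\rfloor$ and $m=\lceil(t+1)/n\rceil\le3t/n$. For large $d$, we have $n\ge1$ and $64m^3n16^n\le Cd^{7/8}\le d$. Apply Lemma \ref{nest} and put
\begin{align}
G:=\Gamma+\frac{D(\cdot\|\mathbf 1/d)}{16m\log d}.\label{GKL}
\end{align}
This function satisfies \eqref{AB} with $\gamma=2$. Its minimizer has positive entries, because $\Gamma$ is Lipschitz and $\varphi'(0+)=-\infty$. Since $0\le D(\cdot\|\mathbf 1/d)\le\log d$,
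\begin{align*}
G(\hat x)-G(u)\ge\frac1{16m}\ge c\,\frac{\log d}t .
\end{align*}
Scaling gives the claim for every $\gamma$.

For density matrices, apply $\Gamma$ to the diagonal, and use the quantum relative entropy to $I/d$ in \eqref{GKL}. Condition \eqref{AB} follows from monotonicity of the quantum relative entropy under measurement. The rest of the proof is the same.
\end{IEEEproof}

\section{Proof of Theorem \ref{main}}\label{S9}
The upper bounds follow from \eqref{old} and Theorems \ref{up1} and \ref{up2}. Since $\mathcal E^{\rm free}_\beta\le\mathcal E^{\rm lin}_\beta$, it remains to bound $\mathcal E^{\rm free}_\beta$ from below for all $\beta$, and $\mathcal E^{\rm lin}_\beta$ for $\beta<1$. By monotonicity, we may assume that $t$ is large. We put $N:=t+1$.

\subsection{Preparation}
Let $f<F$ be convex $C^2$ functions on $(0,\infty)$, and put $r:=F-f$. For distinct indices $i_1,\ldots,i_N$ and $\delta>0$, define
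\begin{align}
H(s):=\max_w\sum_{k=1}^N\Big[w_k\big(f(s_{i_k})-k\delta\big)+w_k(1-w_k)\,r(s_{i_k})\Big],\label{H}
\end{align}
where $w$ runs over the probability vectors in $\mathbb R^N$. Clearly,
\begin{align}
\max_k\big(f(s_{i_k})-k\delta\big)\le H(s)\le\max_k\big(F(s_{i_k})-k\delta\big).\label{Hb}
\end{align}

\begin{lemma}\label{gadget}
Suppose that a $C^2$ function $\kappa$ satisfies $f''+|r''|\le\kappa''$ and $(f')^2+(r')^2\le r\kappa''$.

(i) $H$ is convex and differentiable, and $2\sum_i\kappa(s_i)-H(s)$ is convex.

(ii) Suppose that a point $s$ and an index $k$ satisfy $2r(s_{i_k})\le\delta$ and $F(s_{i_j})\le F(s_{i_k})$ for all $j>k$. Then $H(s)$ and $\nabla H(s)$ are unchanged when \eqref{H} is restricted to $w_{k+1}=\cdots=w_N=0$.
\end{lemma}
\begin{IEEEproof}
For $w\in[0,1]$, the function $wf+w(1-w)r=w^2f+w(1-w)F$ is convex. So $H$ is convex. The sum in \eqref{H} is strictly concave in $w$. Thus the maximizer is unique, and $\nabla H$ is obtained by differentiating with this maximizer fixed.

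The Hessian of $(s,w)\mapsto2\kappa(s)-wf(s)-w(1-w)r(s)$ has diagonal entries at least $\kappa''$ and equal to $2r$, respectively. The square of its off-diagonal entry is at most $2(f')^2+2(r')^2$. So this function is jointly convex. Summation and minimization over $w$ prove (i).

For (ii), let $w$ be the restricted maximizer. The partial derivative of the sum in $w_j$ with $j>k$ is
\begin{align*}
F(s_{i_j})-j\delta\le F(s_{i_k})-2r(s_{i_k})-k\delta .
\end{align*}
The right side is at most $F(s_{i_k})-2w_kr(s_{i_k})-k\delta$, which is the partial derivative in $w_k$. Hence $w$ satisfies the optimality conditions of the full concave problem.
\end{IEEEproof}

\subsection{No constraint, $\beta<2$ and $\beta\ne1$}
In this subsection, $q:=(1-\beta)_+$.

\noindent{\bf Step 1 (construction):}
On $(0,1]$, put
\begin{align*}
f(s):=-s,\qquad F(s):=-s+\frac{s^{1+q}}{2(1+q)}.
\end{align*}
We extend both to convex nonincreasing $C^2$ functions that are constant on $[2,\infty)$. Since $F(1)>-1$, we can make $F$ level off before it reaches $-1$, so that $f<F$ everywhere. Then $F\le0$, $F(1)\le-1/2$, and $|f(s)|\le s$. The hypothesis of Lemma \ref{gadget} holds with $\kappa''(s)=Cs^{-1-q}$, by direct calculation on $(0,1]$ and by compactness on $[1,2]$.

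The tangent of $D(\cdot\|b)$ at $2b$ gives a constant $c_1>0$, depending only on $\beta$, such that
\begin{align}
D(x\|b)\ge c_1b^{\beta-1}(x-2b)\qquad(x,b>0).\label{tan}
\end{align}
Let $K\ge24$ be a constant, to be chosen in terms of $\beta$. We set
\begin{align*}
b:=\frac{N^{-1/(1+q)}}{192K},\quad
\delta:=(12Kb)^{1+q},\quad
d:=\lceil Nb^{-q-\beta}\rceil,\quad
\lambda:=\frac1{c_1Kdb^\beta},\quad
x^{[0]}:=b\mathbf 1 .
\end{align*}
Then $12Kb\le1/16$, $N\delta\le1/16$, $db\ge N$, $d\ge2N$, and $\lambda\le C$.

Choose a convex $C^2$ function $\omega$ with $\omega(v)=-5$ for $v\le-6$ and $\omega(v)=v$ for $v\ge-4$. Writing $s=x+b\mathbf 1$, define
\begin{align}
B(s):=\frac1{Kdb}\sum_{i=1}^d|f(s_i)|,\qquad
\Gamma(x):=\omega\big(H(s)-B(s)\big),\qquad
G:=\Gamma+\lambda D(\cdot\|x^{[0]}).
\end{align}
The term $B$ hides $H$ from queries with too many large coordinates. By \eqref{tan},
\begin{align}
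\lambda D(x\|x^{[0]})\ge B(s)-3/K\ge B(s)-1/8.\label{pay}
\end{align}

\noindent{\bf Step 2 (admissibility):}
Put $J:=H-B$ and $Q(s):={\rm diag}(s_i^{-1-q})$. By Lemma \ref{gadget}(i) and $Kdb\ge1$, the gradient of $J$ is locally Lipschitz, and $0\preceq\nabla^2J\preceq CQ$ almost everywhere.

Since $H\le0$, the condition $\omega''(J)\ne0$ implies $B\le6$. The derivatives $f'$ and $r'$ are bounded and vanish on $[2,\infty)$, and $s^{1+q}\le C|f(s)|$ on $(0,2]$. With the maximizer $w$ of \eqref{H}, we therefore have, whenever $B\le6$,
\begin{align*}
\sum_i(\partial_iJ)^2s_i^{1+q}\le C\sum_kw_k^2+\frac{C\,B}{Kdb}\le C .
\end{align*}
The Cauchy-Schwarz inequality gives $\nabla J\nabla J^T\preceq CQ$ at these points. Hence
\begin{align*}
0\preceq\nabla^2\Gamma=\omega'(J)\nabla^2J+\omega''(J)\nabla J\nabla J^T\preceq CQ
\end{align*}
almost everywhere. For $\beta<1$, we have $(x_i+b)^{-1-q}\le x_i^{\beta-2}$. For $1<\beta<2$, we have $(x_i+b)^{-1}\le b^{1-\beta}x_i^{\beta-2}$. So $G$ satisfies \eqref{AB} with
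\begin{align}
\gamma=C\max\{1,b^{1-\beta}\}.\label{gam}
\end{align}
The function $\Gamma$ is bounded and nonincreasing in each coordinate. Thus $G$ has a minimizer $p$ with $p_i\ge b$ for all $i$.

\noindent{\bf Step 3 (answers to the queries):}
At the $k$-th query $x$, let $i_k$ be an unused index at which $x$ is smallest.

If $B(s)\ge6$, then $\Gamma(x)=-5$ and $\nabla\Gamma(x)=0$, whatever the indices are. In this case, \eqref{pay} gives $G(x)\ge0$.

If $B(s)<6$, then $|f(s_{i_k})|\le12Kb$, because at least $d/2$ indices are unused. Hence $s_{i_k}\le12Kb$ and $2r(s_{i_k})\le\delta$. Every later index satisfies $s_{i_j}\ge s_{i_k}$. By Lemma \ref{gadget}(ii), the answer is determined by $i_1,\ldots,i_k$. Moreover, $\omega(v)\ge v$, \eqref{Hb}, and \eqref{pay} give
\begin{align*}
G(x)\ge H(s)-\tfrac18\ge-12Kb-N\delta-\tfrac18\ge-\tfrac14 .
\end{align*}
So all answers agree with the final function $G$, and $G(\hat x)\ge-1/4$.

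\noindent{\bf Step 4 (the gap):}
Let $u$ equal $1-b$ at $i_1,\ldots,i_N$ and $b$ elsewhere. By \eqref{Hb}, $\Gamma(u)\le-1/2$. Since $\beta\ne1$, we have $D(1-b\|b)\le\int_b^1s^{\beta-2}ds\le Cb^{-q}$. Hence $\lambda D(u\|x^{[0]})\le C/K$, with $C$ independent of $K$. We fix $K$ so that this is at most $1/8$. Then $G(u)\le-3/8$, so $G(\hat x)-G(p)\ge1/8$.

Since $\Gamma\ge-5$ and $G(p)\le0$, we have $D(p\|x^{[0]})\le5/\lambda\le CNb^{-q}$. Together with \eqref{gam}, this yields
\begin{align*}
\frac{G(\hat x)-G(p)}{\gamma D(p\|x^{[0]})}\ge c\,\frac{b^{|1-\beta|}}N
\ge\begin{cases}c\,N^{-1-q/(1+q)}&(\beta<1),\\ c\,N^{-\beta}&(1<\beta<2).\end{cases}
\end{align*}
These are the required bounds.

\subsection{No constraint, $\beta\ge2$}
Choose a convex $C^2$ function $f$ that vanishes on $(0,1]$, is affine on $[2,\infty)$, and satisfies $f(2)=1/4$. Put $\delta:=1/(16N)$ and $F:=f+\delta/2$. Lemma \ref{gadget} applies with $\kappa=CN\varphi$.

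Take $x^{[0]}:=3\cdot\mathbf 1$, $\lambda:=1/(16N\,D(1\|3))$, and $G:=H+\lambda D(\cdot\|x^{[0]})$. Choose $d$ with $\lambda(d-N)D(2\|3)\ge1$. Then $G$ satisfies \eqref{AB} with $\gamma=CN$. It has a minimizer $p$ with $p_i\ge1$, since raising a smaller coordinate to $1$ decreases $G$.

At the $k$-th query, let $i_k$ be an unused index at which the query is largest. Lemma \ref{gadget}(ii) shows that the answers are consistent. If $\hat x_{i_N}\ge2$, then $G(\hat x)\ge1/4-1/16$ by \eqref{Hb}. Otherwise, at least $d-N$ coordinates of $\hat x$ are below $2$, and $G(\hat x)\ge1-1/16$.

The point $u$ that equals $1$ at $i_1,\ldots,i_N$ and $3$ elsewhere satisfies $G(u)\le1/16$. Thus $G(\hat x)-G(p)\ge1/8$. Since $H\ge-1/16$, we also have $D(p\|x^{[0]})\le1/(8\lambda)\le CN$. Hence $\mathcal E^{\rm free}_\beta(t)\ge cN^{-2}$.

\subsection{No constraint, $\beta=1$}
Take $d=t^4$, and let $G$ be the function \eqref{GKL}, with minimizer $p$. It satisfies $|G|\le3$. For $x\in(0,\infty)^d$ and $\sigma:=\sum_ix_i$, define
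\begin{align*}
\widetilde G(x):=\sigma G(x/\sigma)+2D(\sigma\|1).
\end{align*}
The perspective of a convex function is convex. Up to an affine function, $2h-\widetilde G$ is the perspective of $2h-G$. So $\widetilde G$ satisfies \eqref{AB} with $\gamma=2$.

One evaluation of $\widetilde G$ is simulated by one evaluation of $G$. An algorithm for $\widetilde G$ therefore gives an algorithm for $G$ by normalizing its output, and we let $G$ be the hard function for that algorithm.

On the ray through a probability vector $\bar x$, the minimum of $\widetilde G$ is $2(1-e^{-G(\bar x)/2})$, attained at $\sigma=e^{-G(\bar x)/2}$. Hence the error for $\widetilde G$ is at least $c(\log d)/t$. Its minimizer $\tilde p=e^{-G(p)/2}p$ satisfies $D(\tilde p\|\mathbf 1/d)\le C\log d$. Therefore $\mathcal E^{\rm free}_1(t)\ge c/t$.

\subsection{Linear constraints, $\beta<1$}
We realize the KL divergence, up to constants on the relevant region, by restricting the $\beta$-divergence to a mixture family. Let $q=1-\beta$ and $d:=64N16^N$. Put $b_0:=0$, and $b_j:=2^j/d$ for $1\le j\le\lceil\log_2d\rceil$.

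Map a positive probability vector $x\in\mathbb R^d$ to the vector that lists each number $x_i+b_j$ exactly $\lceil2^{jq}\rceil$ times. The list contains the $x_i$ themselves, so the image is a mixture family. We identify it with the open simplex. The $\beta$-divergence becomes a separable Bregman divergence $D'$ whose scalar generator has second derivative
\begin{align*}
k(s)=\sum_j\lceil2^{jq}\rceil(s+b_j)^{-1-q}.
\end{align*}

We have $k(s)\ge cd^q/s$ on $(0,1]$. For $s\le1/d$, this follows from the term $j=0$. For $s>1/d$, it follows from the term with $s\le b_j<2s$. Conversely, for $s\ge1/(4d)$, summing two geometric series gives
\begin{align*}
k(s)\le s^{-1-q}+2d^q\sum_{j\ge1}b_j^q\max\{s,b_j\}^{-1-q}\le Cd^q/s .
\end{align*}

Apply Lemma \ref{nest} with $m=1$ and $n=N$, and put $x^{[0]}=\mathbf 1/d$. By the lower bound on $k$, the function $\Gamma$ satisfies \eqref{AB} for $D'$ with $\gamma=Cd^{-q}$. By the upper bound and $u_i\ge1/(4d)$, we have $D'(u\|x^{[0]})\le R:=Cd^q\log d$.

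The function $G:=\Gamma+D'(\cdot\|x^{[0]})/(16R)$ still satisfies \eqref{AB} with $\gamma=Cd^{-q}$. It has a minimizer $p$ in the family, because $\Gamma$ is Lipschitz and $\varphi'(0+)=-\infty$. We have $G(\hat x)-G(p)\ge1/16$, and $|\Gamma|\le2$ gives $D'(p\|x^{[0]})\le64R$. Thus
\begin{align*}
\mathcal E^{\rm lin}_\beta(t)\ge\frac c{\log d}\ge\frac ct .
\end{align*}
This completes the proof of Theorem \ref{main}. \hfill$\blacksquare$

\section{Discussion}\label{S10}
We have determined the optimal dimension-free convergence speed of deterministic algorithms under condition \eqref{AB}, for every $\beta$-divergence, with and without linear constraints. The paper \cite{H24} showed that the choice of the divergence controls the cost of one iteration. Our result shows that it also controls the exponent in the number of iterations. Without constraints, the divergence of the original Arimoto-Blahut algorithm is the unique slowest member of the family, and every other member admits acceleration with closed-form iterations. For a particular objective function, a change of divergence also changes $\gamma$ and $D(p\|x^{[0]})$, so these quantities have to be compared together with the exponent.

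Our lower bounds concern the class defined by \eqref{AB}. They do not exclude faster algorithms that use the special form of the mutual information. They also do not cover randomized algorithms, and we have not optimized the constants in the upper bounds.

Two further problems remain. The mixture family in the last proof has exponentially many constraints in $t$, so it is natural to ask how many constraints are needed to remove the acceleration for $\beta<1$. Also, Algorithm \ref{AL1} takes coordinatewise minima and maxima. It would be interesting to find a version for positive definite matrices, in particular for the log-determinant divergence.

\end{document}
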